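# Limit values of the proximal point method for locally Lipschitz functions in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how large the set of limit values of the multiobjective proximal point method can be, for $m$ locally Lipschitz objectives of $n\ge m$ variables. We consider all sequences that obey the iterative step at every iteration, with bounded proximal parameters, and have a cluster point. For the quadratic regularization, their limit values form a Lebesgue null subset of $\mathbb R^m$ if $n\le m+1$, and also if $n\le m+2$ when the objectives are quasiconvex. Both thresholds are exact. Beyond them there are problems in which, for a fixed weighted-sum solution of the subproblems, a set of starting points of positive measure yields limit values that fill a solid and have a density. These facts follow from Hausdorff measure estimates with optimal exponents, valid for regularizations of every order $p\ge2$.

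**Keywords** Proximal method · multiobjective optimization · locally Lipschitz function · quasiconvex function · Sard theorem · compromise problem

## 1 Introduction

We are concerned with the objective vectors that a proximal method can deliver in the following multiobjective setting. Put $\mathcal I=\{1,\dots,m\}$. For $y,z\in\mathbb R^m$, write $y\preceq z$ if $y_i\le z_i$ for all $i\in\mathcal I$, and $y\prec z$ if all these inequalities are strict. Given a nonempty closed convex set $\mathcal D\subset\mathbb R^n$ and a locally Lipschitz map $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, the method takes as $x^{k+1}$ any weakly Pareto point of

$$F_k(x)=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^p\varepsilon^k\quad\text{in}\quad\Omega_k=\{x\in\mathcal D: F(x)\preceq F(x^k)\}.\tag{1}$$

Here $\lambda_k>0$, $\varepsilon^k\succ0$ and $\|\varepsilon^k\|=1$. The classical choice is $p=2$; we allow any real $p\ge2$.

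Bonnel et al. [11] introduced the method for convex problems. There the limits are weakly Pareto points, whose values lie on a Lipschitz hypersurface of $\mathbb R^m$. The quasiconvex case was treated by Apolinário et al. [1]. Bento et al. [9] extended the method to locally Lipschitz maps and proved that cluster points are Pareto critical in the sense of Clarke; a version with limiting subgradients is given in [8].

It is suggested in [8, 9] that the solution set be approximated by restarting the method from many points. This raises a question that does not seem to have been considered: *do the resulting objective vectors still form a thin set, as a Pareto front does, or can they fill a region of $\mathbb R^m$?* Criticality gives no answer, since every point may be Pareto critical even for a quasiconvex homeomorphism (Example 1).

The aim of this paper is to answer this question exactly. Let $\mathcal V$ be the set of the limits of $F(x^k)$, over all sequences that satisfy (1) for every $k$, with bounded $\{\lambda_k\}$, and have a cluster point. For $n\ge m$, put

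$$s_1=m-1+\frac{n-m+1}{p},\qquad s_2=m-1+\frac{n-m+2}{2p}.\tag{2}$$

First, we prove that the Hausdorff measure $\mathcal H^{s_1}(\mathcal V)$ is zero (Theorem 1), and that $\mathcal H^{s_2}(\mathcal V)=0$ if the objectives are quasiconvex (Theorem 2). Second, we show that neither exponent can be lowered when it is at most $m$, and that $\mathcal V$ can have interior points when it exceeds $m$. For $n>m$, the examples consist of nonterminating sequences, with fixed weights, issued from a set of positive measure (Theorem 3).

The closest earlier results are theorems of Sard type.

- The exponent $s_1$ is that of Federer [16, 3.4.3] for the critical values of $C^p$ maps, $p$ an integer. See Bates [7], Moreira [19] and Azagra et al. [4] for weaker smoothness assumptions. All these results require at least a continuous derivative when $p\ge2$.
- Barbet et al. [6] treat Lipschitz selections of smooth maps, with applications to Pareto values.
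- For one objective, Azagra et al. [3, Theorem 1.7] show that the proximal critical values of a lower semicontinuous function on $\mathbb R^2$ form a null set. This contains the case $m=1$, $n=p=2$ of Theorem 1.

The proof in [3] extends the function from pieces of its critical set to a $C^{1,1}$ function. That reduction fails for $m\ge2$: if $F=(\phi,-\phi)$ with $\phi$ an arbitrary Lipschitz function, every point is a Pareto point.

We borrow several ideas. Treating null sets and density points separately is standard in this area [4, 7, 19]. The counting in the quasiconvex case is inspired by cap coverings [5], by Dudley's passage to a parallel body [14], and by the use of dual caps in [2]. The use of Cantor sets to produce critical values goes back to Whitney [21], and that of their sums to Grinberg [18]. In Theorem 3 the additional difficulty is to make the algorithm reach these values.

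Section 2 contains definitions and auxiliary results. Section 3 presents the method and a property of its cluster points. Section 4 proves the three theorems, and Section 5 closes with some remarks.

## 2 Multiobjective Optimization

We assume $n\ge m$, since otherwise $F(\mathcal D)$ has dimension at most $m-1$, and we write $d=n-m+1$ and $e=(1,\dots,1)$. Lebesgue measure is denoted by $\mathcal L^n$, and $A^r$ is the closed $r$-neighborhood of $A$. The symbol $\mathcal H^s_\delta$ stands for the Hausdorff premeasure defined by covers of diameter at most $\delta$. The letter $C$ denotes constants that may change from line to line.

A point $x\in\Omega$ is a *weakly Pareto point* of $F$ in $\Omega$ if no $y\in\Omega$ satisfies $F(y)\prec F(x)$. A point $x\in\mathcal D$ is *Pareto critical* if for each $y\in\mathcal D$ there is $i\in\mathcal I$ with $f_i^\circ(x;y-x)\ge0$, where $f_i^\circ$ is the Clarke directional derivative [13]. The map $F$ is *quasiconvex* if all sublevel sets of all $f_i$ are convex.

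**Example 1** Let $E\subset\mathbb R$ be a measurable set such that $E$ and its complement have positive measure in every interval, and let $\phi(t)=\int_0^t\mathbf 1_E$; see [20]. Then $\phi$ is strictly increasing, and zero is a Clarke, and even a limiting, subgradient of $\phi$ everywhere. Thus $F(x)=(\phi(x_1),\dots,\phi(x_m))$ is a quasiconvex homeomorphism of $\mathbb R^m$ onto an open set, and every point is Pareto critical.

We will work with a stronger property. Its name comes from the variational rationality literature; see [10].

**Definition 1** A point $x\in\mathcal D$ is a *trap* if there are $\Lambda,\delta>0$ such that

$$\max_{i\in\mathcal I}\{f_i(y)-f_i(x)\}\ge-\Lambda\|y-x\|^p\qquad\forall y\in\mathcal D\text{ with }\|y-x\|<\delta.\tag{3}$$

The set of traps is denoted by $T$.

Applying (3) along segments shows that traps are Pareto critical. For fixed $\Lambda$ and $\delta$, the points satisfying (3) form a closed set. We call a compact subset of it with diameter less than $\delta$ a *piece*. Thus $T$ is a countable union of pieces.

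Put $P=(f_1-f_m,\dots,f_{m-1}-f_m):\mathbb R^n\to\mathbb R^{m-1}$. For $m=1$ this map is trivial.

**Lemma 1** *If $x,y$ belong to one piece, then*

$$\|F(x)-F(y)\|\le2\sqrt m\,\big(\|P(x)-P(y)\|+\Lambda\|x-y\|^p\big).\tag{4}$$

*Moreover, the values of the weakly Pareto points of $F$ in $\mathcal D$ form a set of Hausdorff dimension at most $m-1$.*

*Proof* Each $f_i(x)-f_i(y)$ differs from $f_m(x)-f_m(y)$ by at most $\|P(x)-P(y)\|$. Using (3) at $x$ and at $y$, we obtain
$$|f_m(x)-f_m(y)|\le\|P(x)-P(y)\|+\Lambda\|x-y\|^p.$$
Since $F=(P,0)+f_me$, this gives (4). For two weakly Pareto points the same argument works with $\Lambda=0$. Hence their values form a Lipschitz image of a subset of $\mathbb R^{m-1}$. □

We use three standard facts. The first is the $C^1$ approximation theorem [15, Section 6.6]. The second combines the theorems of Fubini and Egorov with the Lebesgue density theorem. The third follows from the uniform first-order Taylor formula.

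**(F1)** Up to a null set, a compact subset of $\mathbb R^n$ is a countable union of compact sets on each of which $F$ is differentiable and $(F,DF)$ coincides with $(G,DG)$ for some $C^1$ map $G$.

**(F2)** Let $B\subset\mathbb R^l\times\mathbb R^{l'}$ be compact, with slices $B_z=\{t:(z,t)\in B\}$. Up to a null set, $B$ is a countable union of compact sets $B'$ with the following property. Given $\eta>0$, for all sufficiently small $r$ and all $(z,t)\in B'$, every point within $2r$ of $t$ is within $\eta r$ of $B_z$.

**(F3)** Let $G:\mathbb R^n\to\mathbb R^{m-1}$ be $C^1$, with $\operatorname{rank}DG\le m-2$ on a compact set $A$. If $E\subset A$ has diameter at most $h$, then $G(E)$ can be covered by $o((h/\kappa)^{m-1})$ sets of diameter $\kappa$, uniformly in $E$, as $h\to0$ and $\kappa/h\to0$.

**Lemma 2** *Let $A_0$ be compact and $s>0$. Assume that:*

i) *$\mathcal H^s(F(A))\to0$ as $\mathcal L^n(A)\to0$, uniformly over compact sets $A\subset A_0$;*

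ii) *almost all of $A_0$ is covered by compact subsets $A_1,A_2,\dots$ with $\mathcal H^s(F(A_j))=0$.*

*Then $\mathcal H^s(F(A_0))=0$.*

*Proof* The set $U_j=A_0\setminus(A_1\cup\dots\cup A_j)$ is an increasing union of compact sets, and $\mathcal L^n(U_j)\to0$. By i) and continuity of measure from below, $\mathcal H^s(F(U_j))\to0$. By ii), $\mathcal H^s(F(A_0))\le\mathcal H^s(F(U_j))$. □

For a convex function $g:\mathbb R^N\to\mathbb R$, $N\ge1$, let
$$\mathsf Eg(w)=\min_v\{g(v)+\tfrac12\|v-w\|^2\}$$
be its Moreau envelope, and let $J_g(w)$ be the minimizer. The next lemma says that a gap between two convex functions is either wide, or produces a large gap between their envelopes.

**Lemma 3** *Let $g\le\tilde g$ be convex functions on $\mathbb R^N$, with $\tilde g(u)-g(u)\ge r>0$, and let $0<\sigma\le1$. Then at least one of the following holds, with $\gamma_N>0$ depending only on $N$:*

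a) *$\tilde g-g\ge r/2$ on the open ball $B(u,\sigma\sqrt r)$;*

b) *$\displaystyle\int_{\{w:\|J_{\tilde g}(w)-u\|<2\sqrt r\}}(\mathsf E\tilde g-\mathsf Eg)\,dw\ge\gamma_N\,\sigma^{-1}r^{1+N/2}$.*

*Proof* Subtracting the same affine function from $g$ and $\tilde g$ only translates the variable $w$ in b). The statement is also invariant under translations and under the scaling $g\mapsto g(\sqrt r\,\cdot)/r$. So we may assume that $u=0$, $r=1$, $\tilde g\ge0=\tilde g(0)$ and $g(0)\le-1$.

If a) fails, then $g(v_0)>-1/2$ for some $v_0$ with $\|v_0\|<\sigma$. Take $\zeta\in\partial g(v_0)$. Then $\langle\zeta,v_0\rangle>1/2$, so that $\|\zeta\|>1/(2\sigma)$, and
$$\tilde g(v)\ge g(v)\ge-\tfrac12+\langle\zeta,v-v_0\rangle\ge\langle\zeta,v\rangle-2\sigma\|\zeta\|\qquad\forall v.$$
Let $\xi=\theta\zeta/\|\zeta\|$ with $0\le\theta\le1/(8\sigma)$. Multiplying by $\theta/\|\zeta\|\le1$ and using $\tilde g\ge0$, we get $\tilde g(v)\ge\langle\xi,v\rangle-1/4$. Hence, whenever $\|w-\xi\|\le1/2$,
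$$\tilde g(v)+\tfrac12\|v-w\|^2-\tfrac12\|w\|^2\ge-\tfrac14+\tfrac12\|v\|^2-\tfrac12\|v\|\ge-\tfrac38 .$$
Since $\mathsf Eg(w)\le-1+\frac12\|w\|^2$, it follows that $\mathsf E\tilde g(w)-\mathsf Eg(w)\ge5/8$. At $v=J_{\tilde g}(w)$ the left-hand side of the display is nonpositive, which forces $\|v\|<2$. These points $w$ fill a tube of radius $1/2$ around a segment of length $1/(8\sigma)$. As $\mathsf E\tilde g\ge\mathsf Eg$ everywhere, b) follows. □

## 3 The proximal point method

### 3.1 Compromise problem

In the model of [9], a group of $m$ agents controls $n$ decision variables, and $f_i(x)$ is the shortfall of agent $i$ from the best payoff available to that agent. The constraint $\Omega_k$ gives each agent a veto, and the regularization is the cost of changing.

At a trap, every nearby proposal meets an agent whose gain does not exceed a cost of this form. The set $\mathcal V$ consists of the profiles of shortfalls at which the group may settle. For quadratic costs, our results say that these profiles are exceptional when there is at most one more variable than there are agents, or at most two more for quasiconvex shortfalls.

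### 3.2 The algorithm

**Algorithm 1**

*Initialization:* Take any $x^0\in\mathcal D$.

*Iterative step:* Let $x^{k+1}$ be a weakly Pareto point of $F_k$ in $\Omega_k$, as in (1).

A *run* is an infinite sequence generated in this way with $\sup_k\lambda_k<\infty$. Along a run, $\{F(x^k)\}$ is nonincreasing. If the run has a cluster point $\bar x$, then $F(x^k)\to F(\bar x)$, and we call $F(\bar x)$ its *limit value*. The set $\mathcal V$ collects the limit values of all runs.

**Remark 1** Two stopping rules are considered in [9]. A sequence stopped because $x^{k+1}=x^k$ becomes a run when it is continued as a constant, with frozen parameters. The other rule stops at any Pareto critical point. Sequences that never meet this rule are covered by our results. Those that do are not covered in general, and Example 1 shows that they cannot be.

**Proposition 1** *Every cluster point of a run is a trap. In particular, $\mathcal V\subset F(T)$.*

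*Proof* Let $b=\sup_k\lambda_k$ and let $\bar x$ be a cluster point, so that $F(\bar x)\preceq F(x^k)$ for all $k$. Suppose that some $y\in\mathcal D$ satisfies $F(y)+\frac b2\|y-\bar x\|^pe\prec F(\bar x)$. Then $y\in\Omega_k$ for all $k$. When $x^k$ is close enough to $\bar x$,
$$F_k(y)\preceq F(y)+\tfrac b2\|y-x^k\|^pe\prec F(\bar x)\preceq F(x^{k+1})\preceq F_k(x^{k+1}),$$
which contradicts the choice of $x^{k+1}$. Hence (3) holds with $\Lambda=b/2$. □

## 4 Analysis of the Limit Values

### 4.1 Locally Lipschitz case

**Theorem 1** *If $F$ is locally Lipschitz, then $\mathcal H^{s_1}(F(T))=0$. Consequently, $\mathcal H^{s_1}(\mathcal V)=0$.*

*Proof* It suffices to check the hypotheses of Lemma 2 for a piece $A_0$. We will use the identity

$$ps_1=n+(p-1)(m-1).\tag{5}$$

*Step 1 (Sets of small measure)* Let $A\subset A_0$ be compact and let $r$ be small. A grid of cubes of diameter $r$ cuts $A$ into at most $Cr^{-n}\mathcal L^n(A^r)$ nonempty parts $E$. Each $P(E)$ is covered by $Cr^{(1-p)(m-1)}$ sets of diameter $r^p$. By (4), $F(E)$ is covered by as many sets of diameter at most $Cr^p$. Using (5) and letting $r\to0$, we obtain
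$$\mathcal H^{s_1}(F(A))\le C\mathcal L^n(A),$$
with $C$ independent of $A$. This is hypothesis i).

To prove ii), by (F1) we may restrict attention to a compact set $A\subset A_0$ on which $P$ coincides with a $C^1$ map $G$. After a countable subdivision, either $\operatorname{rank}DG\le m-2$ throughout $A$, or $\operatorname{rank}DG=m-1$ throughout $A$.

*Step 2 (Deficient rank)* In the first case, (F3) improves the number of sets covering $P(E)$ in Step 1 to $o(r^{(1-p)(m-1)})$. Therefore $\mathcal H^{s_1}(F(A))=0$.

*Step 3 (Full rank)* In the second case, we complete $G$ locally to a $C^1$ diffeomorphism and subdivide again. This identifies $A$, in a bi-Lipschitz way, with a compact set $B$ of points $(z,t)\in\mathbb R^{m-1}\times\mathbb R^d$, where $z=P(x)$. In these coordinates, (4) gives

$$\|F(z,t)-F(z',t')\|\le C\|z-z'\|+C\big(\|z-z'\|+\|t-t'\|\big)^p\quad\text{on }B.\tag{6}$$

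Let $B'$ be one of the sets provided by (F2). Fix an integer $q\ge1$, put $\eta=q^{1-p}$, and let $r$ be small. Consider $(z,t),(z',t')\in B'$ with $\|t-t'\|\le r$ and $\|z-z'\|\le\eta r^p$.

Set $t_0=t$ and, for $1\le j\le q$, choose $t_j\in B_z$ within $r/q$ of $t+j(t'-t)/q$. Apply (6) to the consecutive pairs $(z,t_{j-1}),(z,t_j)$, and then to $(z,t_q),(z',t')$. Since $\eta r^p\le r/q$ for small $r$,
$$\|F(z,t)-F(z',t')\|\le Cq(3r/q)^p+C\eta r^p+C(2r/q)^p\le C\eta r^p,$$
where $C$ does not depend on $q$.

Cutting $B'$ in the variable $t$ at scale $r$, and in the variable $z$ at scale $\eta r^p$, we thus cover $F(B')$ by $Cr^{-d}(\eta r^p)^{1-m}$ sets of diameter at most $C\eta r^p$. As $s_1=m-1+d/p$, letting $r\to0$ yields $\mathcal H^{s_1}(F(B'))\le C\eta^{d/p}$. Finally, let $q\to\infty$. This proves ii). □

For two common classes of objectives, the theorem controls all Pareto critical values. The second class, distance functions, motivates the Lipschitz setting in [9].

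**Corollary 1** *Assume that either*

i) *each $f_i$ becomes convex after adding a multiple of $\|\cdot\|^2$; or*

ii) *$\mathcal D=\mathbb R^n$ and each $f_i$ is the distance function to a nonempty closed set.*

*Then the Pareto critical values of $F$ form an $\mathcal H^{(n+m-1)/2}$-null set.*

*Proof* Take $p=2$. In case i), $f_i(y)\ge f_i(x)+f_i^\circ(x;y-x)-C\|y-x\|^2$, so Pareto critical points are traps.

In case ii), values on the coordinate hyperplanes can be ignored. Near a point $x$ with $F(x)\succ0$ the $f_i$ are semiconcave [12, Section 2.2]. Hence $f_i(y)\le f_i(x)-f_i^\circ(x;x-y)+C\|y-x\|^2$ for $y$ near $x$. Therefore such a point, if Pareto critical, is a trap of $-F$. □

For a single distance function, Fu [17] has the better exponent $(n-1)/2$.

### 4.2 Quasiconvex case

**Theorem 2** *If $F$ is locally Lipschitz and quasiconvex, then $\mathcal H^{s_2}(F(T))=0$. Consequently, $\mathcal H^{s_2}(\mathcal V)=0$.*

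*Proof* If $n=m$, then $s_2=s_1$. So assume $n>m$. By Lemma 1, the weakly Pareto points can be discarded. The remaining points form a relatively open subset of $\mathcal D$. It is therefore enough to treat a piece $A_0$ contained in a small neighborhood of a point $x_0\in\mathcal D$ for which there is $\bar y\in\mathcal D$ with $F(\bar y)\prec F(x_0)$.

*Step 1 (Change of variables)* Choose coordinates in which $\bar y=0$ and $x_0$ lies on the positive $n$th axis. Pick $\bar t\in\mathbb R^m$ with $F(0)\prec\bar t\prec F(x_0)$, and $L>0$ such that $F\prec\bar t$ on the ball of radius $1/L$ around $0$. We may assume that $x_n>0$ and $F(x)\succ\bar t$ on a neighborhood of $A_0$.

Write $x=(u,1)/\mu$, with $u\in\mathbb R^{n-1}$ and $\mu>0$, and regard $F$ and $A_0$ in the coordinates $(u,\mu)$. For $t\ge\bar t_i$, let $g_{i,t}(u)$ be the Minkowski gauge of the convex set $\{f_i\le t\}$, evaluated at $(u,1)$. These functions are convex and $L$-Lipschitz in $u$, and nonincreasing in $t$. They satisfy $0\le g_{i,t}(u)\le L\|(u,1)\|$ and

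$$f_i(u,\mu)\le t\iff g_{i,t}(u)\le\mu.\tag{7}$$

In particular, $f_i$ is nonincreasing in $\mu$ near $A_0$. Increasing $\mu$ moves $x$ along the segment $[0,x]\subset\mathcal D$. So (3) gives, with a new constant $\Lambda$ and for all small $r>0$,

$$\max_{i\in\mathcal I}\{f_i(u,\mu+r)-f_i(u,\mu)\}\ge-\Lambda r^p\qquad\forall(u,\mu)\in A_0.\tag{8}$$

*Step 2 (Counting cells)* For a compact set $A\subset A_0$, small $r>0$ and $0<\kappa\le\sqrt r$, put
$$A_i(r,\kappa)=\{(u,\mu)\in A: f_i(u,\mu+r)\ge f_i(u,\mu)-\kappa\}.$$
We claim that, for every $\sigma\in(0,1]$, this set is a union of at most

$$Cr^{-(n+1)/2}\big(\sigma+\sigma^{1-n}\mathcal L^n(A^{C\sqrt r})\big)\tag{9}$$

*cells*, that is, sets of diameter at most $C\sqrt r$ on which $f_i$ oscillates by at most $\kappa$. The constants are independent of $A$, $r$, $\kappa$ and $\sigma$.

For integers $j$ with $(j-2)\kappa\ge\bar t_i$ and integers $l\ge0$, write
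$$h_j=g_{i,j\kappa},\qquad h_{j,l}=\max\{h_j,\,h_{j-2}-lr\}.$$
All these functions are convex and $L$-Lipschitz. For $j$ of a fixed parity they form a chain, because
$$h_{j-2}=h_{j,0}\ge h_{j,1}\ge\dots\ge h_j=h_{j+2,0}.$$

Given $(u,\mu)\in A_i(r,\kappa)$, choose $j$ with $(j-1)\kappa<f_i(u,\mu)\le j\kappa$. By (7), $h_j(u)\le\mu$ and $h_{j-2}(u)>\mu+r$. Choose $l\ge1$ with $lr<h_{j-2}(u)-\mu\le(l+1)r$. Then

$$h_{j,l-1}(u)-h_{j,l}(u)=r,\qquad 0<h_{j,l}(u)-\mu\le r.\tag{10}$$

Call $(j,l)$ the label of the point. Among the points with a given label, select a maximal family whose $u$-coordinates are at mutual distance at least $4\sqrt r$. To each selected point attach the points with the same label whose $u$-coordinate is within $4\sqrt r$ of its own. By (10), the resulting sets are cells, and they cover $A_i(r,\kappa)$.

To count them, fix the parity of $j$. At each selected point apply Lemma 3, with $N=n-1$, $g=h_{j,l}$ and $\tilde g=h_{j,l-1}$.

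If a) holds, consider the region
$$\{(v,\mu'):\|v-u\|<\sigma\sqrt r,\ g(v)<\mu'<g(v)+r/2\}.$$
It lies between the graphs of $g$ and $\tilde g$, so these regions are pairwise disjoint. Each is contained in $A^{C\sqrt r}$, and its volume is a fixed multiple of $\sigma^{n-1}r^{(n+1)/2}$. This gives the second term of (9).

If b) holds, note that the domains of integration belonging to one label are pairwise disjoint. Since $\|w-J_{\tilde g}(w)\|\le L$, all domains lie in a fixed ball $W$. The sum of all the integrals thus telescopes along the chain, and is at most $\int_WL\|(w,1)\|\,dw$. Each integral is at least $\gamma_N\sigma^{-1}r^{(n+1)/2}$. This gives the first term of (9).

*Step 3 (Sets of small measure)* The image of a cell is covered by $C(\sqrt r/\kappa)^{m-1}$ sets of diameter at most $C\kappa$. Since $s_2=m-1+(d+1)/(2p)$, we deduce from (9) that

$$\mathcal H^{s_2}_{C\kappa}\big(F(A_i(r,\kappa))\big)\le C\Big(\frac{\kappa}{r^p}\Big)^{\frac{d+1}{2p}}\big(\sigma+\sigma^{1-n}\mathcal L^n(A^{C\sqrt r})\big).\tag{11}$$

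By (8), the sets $A_i(r,\Lambda r^p)$, $i\in\mathcal I$, cover $A$. Letting $r\to0$, we get
$$\mathcal H^{s_2}(F(A))\le C\big(\sigma+\sigma^{1-n}\mathcal L^n(A)\big)\qquad\forall\sigma\in(0,1].$$
This proves hypothesis i) of Lemma 2. For ii), we use (F1) and distinguish two cases according to the rank of $DF$.

*Step 4 (Deficient rank)* Let $A$ be a compact set on which $F$ agrees with a $C^1$ map whose derivative has rank at most $m-2$. Apply (F3) to the components other than $f_i$. With $\kappa=\Lambda r^p$, the image of each cell is now covered by $o((\sqrt r/\kappa)^{m-1})$ sets of diameter at most $C\kappa$. Hence $\mathcal H^{s_2}(F(A))=0$.

*Step 5 (A single blocking objective)* Let $x=(u,\mu)\in A_0$ be a point of differentiability with $\operatorname{rank}DF(x)\ge m-1$. At most one of the gradients $\nabla f_j(x)$ vanishes.

By (7), $f_j\le f_j(x)$ on the cone $x+\{(v,\tau):\tau\ge L\|v\|\}$. The direction $(0,1)$ is interior to this cone, so $\nabla f_j(x)\ne0$ implies $\partial_\mu f_j(x)<0$. For small $r$, such an index $j$ cannot account for (8). Consequently, there are $i\in\mathcal I$ and a rational $r_1>0$ such that

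$$f_i(u,\mu+r)\ge f_i(u,\mu)-\Lambda r^p\qquad\forall r\in(0,r_1].\tag{12}$$

For fixed $i$ and $r_1$, the points of $A_0$ satisfying (12) form a compact set $B$. Let $B'$ be one of the sets provided by (F2) for the slices $B_u\subset\mathbb R$. Fix an integer $q\ge1$. For small $r$ and $(u,\mu)\in B'$, put $\mu_0=\mu$ and choose
$$\mu_j\in B_u\cap\big[\mu+jr/q,\ \mu+(j+\tfrac12)r/q\big],\qquad 1\le j\le q.$$
By monotonicity in $\mu$, and by (12) at the points $(u,\mu_j)$,
$$f_i(u,\mu+r)\ge f_i(u,\mu_q)\ge f_i(u,\mu)-q\Lambda(2r/q)^p.$$
Thus $B'=B'_i(r,\kappa)$ for $\kappa=2^p\Lambda q^{1-p}r^p$. Use (11) with $\sigma=1$, let $r\to0$, and then let $q\to\infty$. We find $\mathcal H^{s_2}(F(B'))=0$, and Lemma 2 completes the proof. □

### 4.3 Sharpness

A standard way to perform the iterative step [11] is to fix weights $\pi\succeq0$ with $\sum_i\pi_i=1$ and take

$$x^{k+1}\in\arg\min\{\langle\pi,F_k(x)\rangle:x\in\Omega_k\}.\tag{13}$$

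Any such point is a weakly Pareto point of $F_k$ in $\Omega_k$. We impose the parameter bounds of [9, Theorem 3]:

$$0<a\le\lambda_k\le b,\qquad\varepsilon^k\succeq ce,\quad c>0.\tag{14}$$

**Theorem 3** *Let $n>m$ and $\nu\in\{1,2\}$, and fix $a,b,c$. Let the weights $\pi$ be arbitrary if $\nu=1$, and let $\pi=(0,\dots,0,1)$ if $\nu=2$. Let $0<s<s_\nu$ with $s\le m$.*

*Then there exist a closed ball $\mathcal D$, a locally Lipschitz map $F$ with $F\succ0$ on $\mathcal D$, quasiconvex if $\nu=2$, a compact set $S\subset\mathcal D$ with $\mathcal L^n(S)>0$, and a continuous map $\Psi:S\to\mathbb R^m$, such that:*

i) *every sequence generated by (13) and (14) from $x^0\in S$ converges, contains no Pareto critical point, and has limit value $\Psi(x^0)$;*

ii) *$\mathcal L^n(\Psi^{-1}(E))=0$ whenever $\mathcal H^s(E)=0$;*

iii) *if $s=m$, then $\Psi(S)$ is a parallelepiped with nonempty interior.*

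*Proof* Put $N=d-1\ge1$, so that $s_\nu=m-1+1/p+N/(\nu p)$. Choose positive integers $q_1,q_2,q$ with

$$\frac{q_1}{q}<\frac1p,\qquad\frac{q_2}{q}<\frac{N}{\nu p},\qquad s-m+1\le\frac{q_1+q_2}{q}\le1.\tag{15}$$

The runs will move along rays, and the direction of a ray will encode the digits of its limit value.

*Step 1 (Digits)* Construct a Cantor set $K_0\subset[0,1]$ by removing from each interval, at stage $i\ge1$, its open middle part of relative length $(i+1)^{-2}$. Then $\mathcal L^1(K_0)=1/2$, and the gaps of stage $i$ have length at least $2^{-i}(i+1)^{-2}$.

Let $K=K_0^N$. Interleaving the binary addresses of the $N$ coordinates identifies $K$ homeomorphically with $\{0,1\}^{\mathbb N}$. Under normalized Lebesgue measure the bits are independent and fair. Points that differ in the $i$th bit are at distance at least $2^{-i/N-o(i)}$.

Group the bits whose index is a square into consecutive blocks of length $q_1$. Read these blocks as integers $\alpha_j(u)\in\{0,\dots,2^{q_1}-1\}$, $j\ge1$. In the same way, group the other bits into blocks of length $q_2$, obtaining $\beta_j(u)\in\{0,\dots,2^{q_2}-1\}$.

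The block $\alpha_j$ ends at index $(q_1j)^2$, and $\beta_j$ ends at index $q_2j+o(j)$. Using (15), we obtain

$$\begin{aligned}\alpha_j(u)\ne\alpha_j(u')&\ \Longrightarrow\ 2^{-j^3}\le C\|u-u'\|^{\nu p},\\ \beta_j(u)\ne\beta_j(u')&\ \Longrightarrow\ 2^{-qj}\le C\|u-u'\|^{\nu p}.\end{aligned}\tag{16}$$

*Step 2 (Profiles)* Put $\theta=2^{-q/p}<2^{-q_1}$ and $z(u)=\sum_j\alpha_j(u)\theta^j$. The set $Z=z(K)\subset[0,1)$ is a self-similar Cantor set with disjoint, equally spaced first-generation intervals. Let $I_j(u)$ be the interval of generation $j$ containing $z(u)$. It depends only on $\alpha_1(u),\dots,\alpha_j(u)$.

Let $\psi(t)$ be the positive multiple of $\int_0^t\operatorname{dist}(\xi,Z)^{p-1}d\xi$ for which $\psi(\theta)=2^{-q}$. By scaling, $\psi$ increases by $2^{-qj}$ between the left endpoints of two consecutive intervals of generation $j$ with the same parent. Moreover, by self-similarity, each interval of the line contains a subinterval of proportional length that misses $Z$. Hence, for some $\gamma>0$,

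$$\psi(z(u))=\sum_j\alpha_j(u)2^{-qj},\qquad\psi(t)-\psi(t-h)\ge\gamma h^p\quad\forall t\in\mathbb R,\ h\ge0.\tag{17}$$

Define
$$\psi_u(t)=\psi(t)+2^{q_1}\sum_j\beta_j(u)2^{-qj}+\sum_j2^{-j^3}\int_{z(u)}^t\operatorname{dist}(\xi,I_j(u))^{p-1}d\xi .$$
Both $\psi_u(t)$ and $\psi_u'(t)$ are continuous in $(u,t)$, and $\psi_u'\ge\psi'$.

The last sum removes all critical points except $z(u)$. Its $j$th term depends on $u$ only through $I_j(u)$, because the integrand vanishes on that interval. With (16), we get constants $C_1,C_2$ such that

$$|\psi_u(t)-\psi_{u'}(t)|\le C_1\|u-u'\|^{\nu p}\qquad\forall t\in[0,2],\tag{18}$$

$$0<\psi_u'(t)\le C_2|t-z(u)|^{p-1}\qquad\forall t\ne z(u).\tag{19}$$

The critical value of $\psi_u$ is

$$V(u):=\psi_u(z(u))=\sum_j\big(\alpha_j(u)+2^{q_1}\beta_j(u)\big)2^{-qj}.\tag{20}$$

*Step 3 (A scalar function)* Let $\omega_u=(u,1)/\|(u,1)\|\in\mathbb R^d$. For $R>0$ and $y\in\mathbb R^d$, put
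$$f(y)=\max_{u\in K}\Big\{\psi_u(\langle\omega_u,y\rangle-R)-(2-\nu)\big\|y-\langle\omega_u,y\rangle\omega_u\big\|^p\Big\}.$$
This function is locally Lipschitz. For $\nu=2$ it is a maximum of increasing functions of linear forms, hence quasiconvex.

Let $y=(R+t)\omega_u$ with $t\in[0,2]$, and let $u'\ne u$. The angle $\vartheta$ between $\omega_u$ and $\omega_{u'}$ is acute and comparable to $\|u-u'\|$. By (17) and (18), the term with index $u'$ is at most
$$\psi_u(t)+C_1\|u-u'\|^{\nu p}-\gamma R^p(1-\cos\vartheta)^p-(2-\nu)R^p\sin^p\vartheta.$$
Fix $R$ so large that this is always less than $\psi_u(t)$. For $\nu=1$ this is possible because of the last term, and for $\nu=2$ because of the preceding one. Then $u$ is the unique maximizer. By Clarke's formula for the subdifferential of a maximum [13, Theorem 2.1],

$$f((R+t)\omega_u)=\psi_u(t),\qquad\partial f((R+t)\omega_u)=\{\psi_u'(t)\omega_u\}\qquad\forall t\in[0,2].\tag{21}$$

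*Step 4 (The runs)* Write $x=(y,\zeta)\in\mathbb R^d\times\mathbb R^{m-1}$. For $\nu=1$, let $v=e$ and let $M$ be a linear isomorphism of $\mathbb R^{m-1}$ onto $\pi^\perp$. For $\nu=2$, let $v=\pi$ and $M\zeta=(\zeta,0)$. Choose $\tau>0$ with $\tau(1+C_2)<ac/2$, and set
$$F(y,\zeta)=\tau f(y)v+M\zeta+\bar F.$$
This map is quasiconvex when $\nu=2$.

Let $\mathcal D$ be a closed ball whose interior contains all points $((R+t)\omega_u,\zeta)$ with $u\in K$, $t\in[0,2]$ and $\zeta\in[0,1]^{m-1}$. Let $S$ consist of those with $t\in[1,2]$. Choose the constant vector $\bar F$ so that $F\succ0$ on $\mathcal D$.

Suppose that $x^k=((R+t_k)\omega_u,\zeta^0)$ with $z(u)<t_k\le2$, as is the case for $k=0$. Put $\rho_k=\frac{\lambda_k}2\langle\pi,\varepsilon^k\rangle\in[ac/2,b/2]$. Up to a constant, the objective in (13) is $\tau f(y)+\rho_k\|x-x^k\|^p$. Write $y=(R+t)\omega_u+y^\perp$ with $y^\perp\perp\omega_u$. Since $p\ge2$, this objective is at least
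$$\Phi(t)+(\rho_k-\tau)\|y^\perp\|^p+\rho_k\|\zeta-\zeta^0\|^p,\qquad\Phi(t):=\tau\psi_u(t)+\rho_k|t-t_k|^p.$$
By (21), equality holds if $y^\perp=0$, $\zeta=\zeta^0$ and $t\in[0,2]$.

By (19), $\Phi'<0$ on $(-\infty,z(u)]$ and $\Phi'>0$ on $[t_k,\infty)$. So $\Phi$ attains its minimum, and only in $(z(u),t_k)$. The minimizers of the objective over $\mathbb R^n$ are therefore exactly the points $((R+t)\omega_u,\zeta^0)$ with $t\in\arg\min\Phi$. They belong to $\Omega_k$, so they are exactly the solutions of (13).

Thus $x^{k+1}$ has the same form as $x^k$, with
$$z(u)<t_{k+1}<t_k,\qquad\tau\psi_u'(t_{k+1})=p\rho_k(t_k-t_{k+1})^{p-1}.$$
It follows that $\{t_k\}$ converges to a zero of $\psi_u'$, that is, to $z(u)$. The limit value is
$$\Psi(x^0)=\tau V(u)v+M\zeta^0+\bar F.$$
By (19) and (21), all Clarke directional derivatives of the $f_i$ at $x^k$ are negative in the direction $(-\omega_u,0)$ if $\nu=1$, and in the direction $(-\omega_u,-1,\dots,-1)$ if $\nu=2$. As $x^k$ is interior to $\mathcal D$, it is not Pareto critical. This proves i).

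*Step 5 (Distribution of the limit values)* The digits in (20) are independent and uniformly distributed on $\{0,\dots,2^{q_1+q_2}-1\}$, and the base is $2^q$. Hence the law of $V$ gives mass at most $Ch^{(q_1+q_2)/q}$ to any interval of length $h$.

The coordinates $(u,t,\zeta)$ are smooth, so $\mathcal L^n$ on $S$ is equivalent to Lebesgue measure on $K\times[1,2]\times[0,1]^{m-1}$. The map $(V,\zeta)\mapsto\tau Vv+M\zeta$ is a linear isomorphism. By (15), the image of the product measure under $\Psi$ therefore gives mass at most $Ch^s$ to any set of diameter $h\le1$. This implies ii).

If $s=m$, then $q_1+q_2=q$ and $V(K)=[0,1]$, which gives iii). □

**Remark 2** For $n=m$, the common exponent $s_1=s_2=m-1+1/p$ is also optimal. Take $F(t,\zeta)=(\zeta,\psi(t))$, with $\psi$ as in Step 2. For $\lambda_k$ constant and large, and $\varepsilon^k$ constant, each point of $Z\times\mathbb R^{m-1}$ gives a constant run. By (17), their values form a set of dimension $m-1+q_1/q$, and $q_1/q$ can be taken arbitrarily close to $1/p$.

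Since $s_1\le m$ exactly when $n\le m+p-1$, and $s_2\le m$ exactly when $n\le m+2p-2$, the three theorems answer the question of the introduction.

**Corollary 2** *Fix $n\ge m$ and $p\ge2$.*

i) *The set $\mathcal V$ is Lebesgue null for every locally Lipschitz problem if and only if $n\le m+p-1$.*

ii) *It is Lebesgue null for every locally Lipschitz quasiconvex problem if and only if $n\le m+2p-2$.*

*When the relevant inequality fails, there is a problem in that class for which the limit value of (13), under (14) and with $x^0$ uniformly distributed on a suitable set of positive measure, has a density on $\mathbb R^m$.*

## 5 Final remarks

The proximal step selects a much thinner set of values than Pareto criticality indicates. For $p=2$, the limit values of any locally Lipschitz problem obey the same dimension bound as the critical values of a $C^2$ map. Quasiconvexity moves the threshold from $n=m+1$ to $n=m+2$, but it does not remove it, as convexity does.

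The upper bounds hold for every choice of weakly Pareto points in the subproblems. The lower bounds use particular choices: constant runs when $n=m$, and the rule (13) when $n>m$. In the Lipschitz example of Theorem 3 the weights are arbitrary and every objective decreases at every step, whereas in the quasiconvex example only the last objective does. We have not determined whether the quasiconvex threshold changes if all weights are required to be positive. It would also be interesting to find the optimal dimension of the set of limit values of bounded runs that fail to converge.
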